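# Within Reach: A Short Geometric Proof of the Asymptotics of Weighted ERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stromberg, Thrampoulidis and Sankar showed that class-weighted empirical risk minimization on a high-dimensional Gaussian mixture is governed by four scalar equations. Their argument passes through the convex Gaussian minimax theorem and an auxiliary saddle-point problem. We give a short, complete proof that needs neither. It rests on one geometric fact, proved here by Gaussian integration by parts: a Gaussian matrix with $k$ columns sends every unit vector to within about $\sqrt k$ of any set of Gaussian measure one half. One application of this fact produces a classifier with low training loss, and a second locates every such classifier. The proof covers every proper convex loss and assumes only that the scalar system has a unique solution.

## 1 Introduction

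When the last layer of a network is retrained on imbalanced data, the number of features $d$ is often comparable to the number of samples $n$. Stromberg, Thrampoulidis and Sankar [1] found that the ratio of the class priors is then no longer the weight that equalizes the class errors. This conclusion rests on their Theorem 1, which describes weighted empirical risk minimization (wERM) by four scalar equations when $d/n\to\delta\in(0,1)$.

The established route to such a theorem is long. One dualizes the objective, confines the primal and dual variables to compact sets, and applies the convex Gaussian minimax theorem (CGMT), itself a combination of Gordon's min–max comparison and a minimax theorem. One then reduces the auxiliary problem to five scalars, exchanges minima, maxima and limits, and converts a statement about optimal values into one about optimizers. How much of this does the theorem require?

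Our contributions are the following.

- We prove Theorem 1 of [1] without a min–max comparison theorem, an auxiliary optimization, an exchange of minimum and maximum, or an a priori bound on any variable. The ingredients are one distance estimate, one separating hyperplane and the convexity of the Moreau envelope.
- The same argument handles nonsmooth and extended-valued losses, gives almost sure convergence, and shows that a minimizer exists.
- For square loss we verify the uniqueness hypothesis and recover the equal error weight of [1].

### 1.1 Related Work

**Gaussian Min–Max Methods.** The CGMT [4, 5, 6] builds on Gordon's inequality [2, 3], and Mignacco et al. [8] use this approach for unweighted Gaussian mixtures. The proof in [1] reduces the auxiliary problem and refers to Taheri et al. [7] for the technical steps. The theorem of [7] concerns a different data model and also assumes that the set of minimizers is bounded. Recent work reproves Gordon's inequality with nested Gibbs measures [9] and extends the comparison to matrix variables [9, 10]. Related limits have been obtained by message passing [11], leave-one-out analysis [12] and the Kac–Rice formula [13]. Our proof needs only an upper bound on a single maximum.

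**Projections of Gaussian Data.** The closest precursor of our Lemma 1 is due to Montanari and Zhou [14]. They show that the limiting empirical law of any one-dimensional projection of Gaussian data is within Wasserstein distance $\sqrt\delta$ of $\mathcal N(0,1)$, and they apply a supervised version to linear classification. Lemma 1 is a finite-sample statement of this kind for an arbitrary set, and is a relative of Gordon's escape theorem [3]. We claim no novelty for its method of proof: the soft-maximum interpolation is standard [15], and the product that fixes the sign of the derivative is Gordon's [2]. Passing to an orthogonal complement to obtain a converse is familiar from conic phase transitions [16]. Our contribution is to deduce the whole theorem from this one estimate.

**Variational Descriptions of the Limit.** For robust regression, Bellec and Koriyama [17] express the limiting problem through a constraint $\|U-\sigma G\|_{L^2}\le\sigma\sqrt\delta$, and through a potential that is the analogue of our $F$. They use these to prove that the scalar equations are solvable, and rely on [6] for convergence of the estimator. Lyu et al. [18] obtain a similar constraint for imbalanced classification, and Zhou et al. [19] prove one-sided bounds in terms of Moreau envelopes. Here the constraint is used at finite $n$, where its convexity replaces the a priori bounds.

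## 2 Problem Setup

All norms are Euclidean. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries.

### 2.1 Data and Metrics

The samples $(x_i,y_i)$, $i\le n$, are independent, with $\Pr(y_i=\pm1)=\pi_\pm$, $0<\pi_+\le\pi_-$, and $x_i\mid y_i\sim\mathcal N(y_i\mu,I_d)$. The signal strength $s=\|\mu\|>0$ is fixed. For a linear classifier $(\theta,b)$, put $\alpha=\|\theta\|$ and $\gamma=\mu^\top\theta/s$. With $Q$ the Gaussian tail function, its class errors and worst-class error are

$$\mathcal R_\pm=Q\big((s\gamma\pm b)/\alpha\big),\qquad \mathrm{WCE}=\max\{\mathcal R_+,\mathcal R_-\}.$$

The Moreau envelope of a proper convex function $\ell:\mathbb R\to(-\infty,\infty]$ is

$$\mathcal M_\ell(x;\lambda)=\inf_u\Big\{\ell(u)+\frac{(u-x)^2}{2\lambda}\Big\},\qquad\lambda>0.\tag{1}$$

As in [1], $\mathcal M'_{\ell,1}$ and $\mathcal M'_{\ell,2}$ are its derivatives in $x$ and $\lambda$. Its second derivative in $x$, which exists almost everywhere, is $\mathcal M''_{\ell,1}$.

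## 3 Asymptotic Analysis of Weighted ERM

### 3.1 General Convex Losses

Fix $\rho>0$. Let $\omega_i=\rho$ if $y_i=1$ and $\omega_i=1$ otherwise. The wERM problem is

$$\min_{\theta,b}\ \frac1n\sum_{i=1}^n\omega_i\,\ell\big(y_i(x_i^\top\theta+b)\big).\tag{2}$$

With $G\sim\mathcal N(0,1)$ and $A_\pm=-\alpha G+s\gamma\pm b$, the system of [1] is

$$\delta(\alpha^2-\gamma^2)+2\lambda^2\pi_+\mathbb E\mathcal M'_{\ell,2}(A_+;\lambda)+\frac{2\lambda^2}{\rho^2}\pi_-\mathbb E\mathcal M'_{\ell,2}(A_-;\lambda/\rho)=0,\tag{3a}$$

$$\frac{\delta\gamma\rho}{\lambda}+\pi_+\rho s\,\mathbb E\mathcal M'_{\ell,1}(A_+;\lambda)+\pi_-s\,\mathbb E\mathcal M'_{\ell,1}(A_-;\lambda/\rho)=0,\tag{3b}$$

$$-\frac{\delta\alpha\rho}{\lambda}+\pi_+\rho\alpha\,\mathbb E\mathcal M''_{\ell,1}(A_+;\lambda)+\pi_-\alpha\,\mathbb E\mathcal M''_{\ell,1}(A_-;\lambda/\rho)=0,\tag{3c}$$

$$\pi_+\rho\,\mathbb E\mathcal M'_{\ell,1}(A_+;\lambda)-\pi_-\mathbb E\mathcal M'_{\ell,1}(A_-;\lambda/\rho)=0.\tag{3d}$$

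The unknowns are $\alpha,\lambda>0$ and $\gamma,b\in\mathbb R$. Allowing $\alpha=0$ adds no case to the theorem below: (3a) would force $\gamma=0$ and make $\pm b$ minimizers of the envelope, so every $\lambda$ would give a solution.

**Theorem 1 (Limit of Weighted ERM; Theorem 1 of [1]).** *Let $\ell$ be proper and convex, and let $d/n\to\delta\in(0,1)$. Suppose that (3) has a unique solution $(\alpha^*,\gamma^*,\lambda^*,b^*)$. Then for each $\varepsilon>0$, with probability $1-O(n^{-2})$, every minimizer of (2) satisfies*

$$\max\big\{|\hat\alpha-\alpha^*|,\ |\hat\gamma-\gamma^*|,\ |\hat b-b^*|\big\}<\varepsilon.$$

*In particular, $(\hat\alpha,\hat\gamma,\hat b)\to(\alpha^*,\gamma^*,b^*)$ almost surely. If $\ell$ is lower semicontinuous, as every finite convex loss is, then a minimizer exists on the same event.*

The proof is in Appendices A.1–A.3, and the idea is as follows. The component $w$ of $\theta$ orthogonal to $\mu$ contributes $Zw$ to the training margins, where $Z$ is a Gaussian matrix. However $w$ depends on the data, $Zw$ equals $\|w\|$ times a typical Gaussian vector, plus a displacement of length at most about $\|w\|\sqrt{\delta n}$. The best use of this displacement is a proximal step, which is why Moreau envelopes appear. Conversely, if no classifier did as well as a slightly shorter proximal step, a hyperplane would separate those steps from the range of $Z$. Its normal, suitably scaled, lies within about $\sqrt{(1-\delta)n}$ of a typical vector, and this turns out to be impossible.

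### 3.2 Square Loss

For square loss the hypothesis of Theorem 1 always holds, and we recover Theorem 2 of [1].

**Corollary 1 (Equal Error Weight).** *Let $\ell(z)=\frac12(z-1)^2$. Then (3) has exactly one solution for each $\rho>0$. It has $b^*=0$ if and only if $\delta<2\pi_+$ and $\rho$ equals*

$$\tilde\rho=\frac{2\pi_--\delta}{2\pi_+-\delta}=\frac{\pi_-}{\pi_+}+\Big(\frac{\pi_-}{\pi_+}-1\Big)\frac{\delta}{2\pi_+-\delta}.$$

*In that case, with $\Delta=\frac{\delta}{4\pi_+}+\frac{\delta}{4\pi_-}$,*

$$\gamma^*=\frac{s}{1+s^2},\qquad \alpha^{*2}=\frac{s^2+\Delta}{(1+s^2)^2(1-\Delta)},\qquad \mathrm{WCE}\to Q\Big(\frac{s^2\sqrt{1-\Delta}}{\sqrt{s^2+\Delta}}\Big).$$

The calculation is in Appendix A.4.

## 4 Limitations

As in [1], the noise is isotropic and Gaussian, there is no regularizer, and unique solvability of (3) is a hypothesis for general losses. Rotational invariance is essential to our use of the orthogonal complement. The constant in $O(n^{-2})$ depends on $\varepsilon$ through a compactness argument, so we obtain no rate for the estimator itself.

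## 5 Conclusion

The asymptotics of weighted ERM follow from a bound on how far the range of a Gaussian matrix can lie from a typical set. The bound is used once for the range and once for its orthogonal complement. The two uses match because their squared radii, $\delta n$ and $(1-\delta)n$, add up to the squared length of a Gaussian vector.

## Appendix A: Proofs

### A.1 Technical Tool: Distance to a Large Set

We use Gaussian concentration [20, Theorem 5.6]: if $f$ is 1-Lipschitz and $g$ is standard Gaussian, then $\Pr(f(g)\ge\mathbb Ef(g)+t)\le e^{-t^2/2}$ for $t\ge0$.

**Lemma 1.** *Let $Z$ be a standard Gaussian $n\times k$ matrix, let $T\subset\mathbb R^n$ have standard Gaussian measure at least $1/2$, and let $t>0$. With probability at least $1-e^{-t^2/2}$,*

$$\operatorname{dist}(Zw,T)<\sqrt k+2+t\quad\text{for every unit vector }w\in\mathbb R^k.$$

*Proof.* Let $g\in\mathbb R^n$ and $h\in\mathbb R^k$ be standard Gaussian, with $Z,g,h$ independent. We first show that every 1-Lipschitz $\varphi:\mathbb R^n\to\mathbb R$ satisfies

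$$\mathbb E\max_{\|w\|=1}\varphi(Zw)\le\mathbb E\varphi(g)+\sqrt k.\tag{4}$$

By mollification and monotone convergence, we may assume that $\varphi$ is smooth with bounded second derivatives and that $w$ ranges over a finite set $W$ of unit vectors. For $\beta>0$ and $\tau\in[0,1]$, put

$$H_w=\varphi\big(\sqrt\tau\,Zw+\sqrt{1-\tau}\,g\big)+\sqrt{1-\tau}\,\langle h,w\rangle,\qquad\psi(\tau)=\frac1\beta\,\mathbb E\log\sum_{w\in W}e^{\beta H_w}.$$

Let $\nu_w=e^{\beta H_w}/\sum_{w'}e^{\beta H_{w'}}$. Let $v_w$ be the gradient of $\varphi$ at the point appearing in $H_w$, so that $\|v_w\|\le1$. For $0<\tau<1$,

$$\psi'(\tau)=\frac12\,\mathbb E\sum_w\nu_w\Big[\frac{\langle v_w,Zw\rangle}{\sqrt\tau}-\frac{\langle v_w,g\rangle}{\sqrt{1-\tau}}-\frac{\langle h,w\rangle}{\sqrt{1-\tau}}\Big].$$

Integrate the three terms by parts in $Z$, $g$ and $h$ respectively. The derivatives falling on $v_w$ give two Laplacians of $\varphi$, which cancel because $\|w\|=1$. For those falling on $\nu_w$, use $\partial\nu_w=\beta\nu_w\sum_{w'}\nu_{w'}(\partial H_w-\partial H_{w'})$. This gives

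$$
\begin{aligned}
\psi'(\tau)&=\frac\beta2\,\mathbb E\sum_{w,w'}\nu_w\nu_{w'}\Big[\big(\|v_w\|^2-\langle v_w,v_{w'}\rangle\langle w,w'\rangle\big)-\big(\|v_w\|^2-\langle v_w,v_{w'}\rangle\big)-\big(1-\langle w,w'\rangle\big)\Big]\\
&=-\frac\beta2\,\mathbb E\sum_{w,w'}\nu_w\nu_{w'}\big(1-\langle w,w'\rangle\big)\big(1-\langle v_w,v_{w'}\rangle\big)\le0.
\end{aligned}
$$

Hence $\mathbb E\max_W\varphi(Zw)\le\psi(1)\le\psi(0)\le\mathbb E\varphi(g)+\mathbb E\|h\|+\beta^{-1}\log|W|$. Letting $\beta\to\infty$ proves (4).

Now take $\varphi=\operatorname{dist}(\cdot,T)$. Concentration for $-\varphi$ gives $\frac12\le\Pr(\varphi(g)=0)\le e^{-(\mathbb E\varphi(g))^2/2}$, so $\mathbb E\varphi(g)<2$. The maximum in (4) is a 1-Lipschitz function of the entries of $Z$, so a second use of concentration finishes the proof. ∎

### A.2 Properties of the Scalar System

Assume for now that $\ell$ is lower semicontinuous. This assumption is removed at the end of A.3.

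Divide (2) by $\rho$, so that the class losses become $\ell_+=\ell$ and $\ell_-=\ell/\rho$. Their envelopes are $m_+(x;\lambda)=\mathcal M_\ell(x;\lambda)$ and $m_-(x;\lambda)=\rho^{-1}\mathcal M_\ell(x;\lambda/\rho)$. The infimum defining $m_y$ is attained at a unique proximal point, which we write as $x-D_y(x;\lambda)$. The displacement $D_y$ is 1-Lipschitz in $x$ [21].

The function $m_y$ is jointly convex, being a partial infimum of a jointly convex function. Freezing $u$ at the minimizer in (1) gives a smooth function that touches $m_y$ from above. Hence $m_y$ is differentiable, and therefore $C^1$ by convexity, with

$$\partial_xm_y=D_y/\lambda,\qquad\partial_\lambda m_y=-D_y^2/(2\lambda^2).$$

In particular, $m_y$ and its gradient are $O(1+x^2)$, locally uniformly in $\lambda$. This justifies differentiating under the expectations below.

Let $Y$ be a label independent of $G$. Write $D=D_Y(A_Y;\lambda)$ and $D'=(\partial_xD_Y)(A_Y;\lambda)$. Multiplying (3b) and (3d) by $\lambda/\rho$, and (3c) by $\lambda/(\rho\alpha)$, turns (3) into

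$$\mathbb ED^2=\delta(\alpha^2-\gamma^2),\qquad s\,\mathbb ED+\delta\gamma=0,\qquad\mathbb ED'=\delta,\qquad\mathbb E[YD]=0.\tag{5}$$

The third equation prevents $D$ from vanishing almost surely. By the first, every solution therefore has $\sigma:=\sqrt{\alpha^2-\gamma^2}>0$.

We use the coordinates $p=(\gamma,b,\sigma)$ from now on. With a further independent $\xi\sim\mathcal N(0,1)$, define

$$A(p)=\gamma(s+\xi)+bY+\sigma G,\qquad F(p,\lambda)=\mathbb E\,m_Y(A(p);\lambda)-\frac{\delta\sigma^2}{2\lambda}\qquad(\sigma,\lambda>0).$$

The pair $(Y,A(p))$ has the same law as $(Y,A_Y)$, so we may evaluate $D$ and $D'$ at $A(p)$. Differentiating and integrating by parts,

$$
\begin{aligned}
\lambda\,\partial_\gamma F&=\mathbb E[(s+\xi)D]=s\,\mathbb ED+\gamma\,\mathbb ED',&\qquad\lambda\,\partial_bF&=\mathbb E[YD],\\
\lambda\,\partial_\sigma F&=\mathbb E[GD]-\delta\sigma=\sigma(\mathbb ED'-\delta),&2\lambda^2\partial_\lambda F&=\delta\sigma^2-\mathbb ED^2.
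\end{aligned}\tag{6}
$$

Thus (5) says exactly that $\nabla F=0$. The hypothesis of Theorem 1 is that $F$ has a single critical point $(p^*,\lambda^*)$. Put $F^*=F(p^*,\lambda^*)$. Uniqueness is used only in the next lemma.

**Lemma 2.**

*(a) For each $p\ne p^*$ with $\sigma>0$, there is $\lambda>0$ such that $F(p,\lambda)>F^*$.*

*(b) For each $c>F^*$, there is a function $U=U(\xi,Y,G)$ with $U^2+|\ell_Y(U)|=O(1+\xi^2+G^2)$ such that*

$$\mathbb E\,\ell_Y(U)<c,\qquad\mathbb E\,(U-A(p^*))^2<\delta\sigma^{*2}.$$

*Proof.* (a) Consider

$$f(p)=F\Big(p,\frac{\lambda^*\sigma}{\sigma^*}\Big)=\mathbb E\,m_Y\Big(A(p);\frac{\lambda^*\sigma}{\sigma^*}\Big)-\frac{\delta\sigma^*\sigma}{2\lambda^*}.$$

This function is convex and $\nabla f(p^*)=0$, so $f\ge F^*$. Suppose that $F(p,\cdot)\le F^*$. Then $f(p)=F^*$, so $\lambda=\lambda^*\sigma/\sigma^*$ maximizes $F(p,\cdot)$ and $p$ minimizes $f$. The first fact gives $\partial_\lambda F(p,\lambda)=0$. The second then gives $\nabla_pF(p,\lambda)=0$ by the chain rule. By uniqueness, $p=p^*$.

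(b) Let $D_\lambda=D_Y(A(p^*);\lambda)$ and $U_\lambda=A(p^*)-D_\lambda$, and take $\lambda<\lambda^*$. The event $\{U_\lambda\ne U_{\lambda^*}\}$ has positive probability, since otherwise (6) would make $(p^*,\lambda)$ a second critical point. On this event, each of the two proximal points is strictly better than the other in its own minimization problem. Adding these two inequalities gives

$$\Big(\frac1\lambda-\frac1{\lambda^*}\Big)\big(D_\lambda^2-D_{\lambda^*}^2\big)<0.$$

Hence $\mathbb ED_\lambda^2<\mathbb ED_{\lambda^*}^2=\delta\sigma^{*2}$. Also $\ell_Y(U_\lambda)=m_Y(A(p^*);\lambda)-D_\lambda^2/(2\lambda)$. This gives the growth bound, and by (6),

$$\mathbb E\,\ell_Y(U_\lambda)=F(p^*,\lambda)+\lambda\,\partial_\lambda F(p^*,\lambda)\longrightarrow F^*\quad\text{as }\lambda\uparrow\lambda^*.$$

Take $U=U_\lambda$ with $\lambda$ close enough to $\lambda^*$. ∎

### A.3 Proof of Theorem 1

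Rotate so that $\mu=se_1$, and write $\theta=(\gamma,w)$ with $w\in\mathbb R^{d-1}$. The vector $y_ix_i\sim\mathcal N(\mu,I_d)$ is independent of $y_i$. The margins of $(\theta,b)$ are therefore

$$u_i=\gamma(s+\xi_i)+by_i+(Zw)_i,$$

where $(\xi_i)\in\mathbb R^n$ and $Z\in\mathbb R^{n\times(d-1)}$ are standard Gaussian, independent of each other and of the labels. The objective is the convex function $L(u)=\frac1n\sum_i\ell_{y_i}(u_i)$. For $g\in\mathbb R^n$, define $a(p,g)\in\mathbb R^n$ by

$$a_i(p,g)=\gamma(s+\xi_i)+by_i+\sigma g_i.$$

**Step 1: The typical set.** We may assume $\varepsilon<\sigma^*$. Let $K=\{p:\|p-p^*\|=\varepsilon\}$. By Lemma 2(a) and compactness, there are a finite set $\Lambda\subset(0,\infty)$ and a level $c>F^*$ such that $\max_{\lambda\in\Lambda}F(p,\lambda)>c$ on $K$. Take $U$ from Lemma 2(b), and define $u(g)\in\mathbb R^n$ by $u_i(g)=U(\xi_i,y_i,g_i)$. Choose $\kappa>0$ so small that

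$$\mathbb E(U-A(p^*))^2<(\delta-2\kappa)\sigma^{*2},\qquad\min_{p\in K}\max_{\lambda\in\Lambda}\Big\{F(p,\lambda)-\frac{\kappa\sigma^2}{2\lambda}\Big\}>c.$$

Given $(\xi_i,y_i)_{i\le n}$, let $T$ be the set of $g\in\mathbb R^n$ satisfying

$$\|g\|^2\ge(1-\kappa)n,\qquad L(u(g))\le c,\qquad\|u(g)-a(p^*,g)\|^2\le(\delta-2\kappa)\sigma^{*2}n,\tag{7}$$

$$\max_{\lambda\in\Lambda}\Big\{\frac1n\sum_im_{y_i}\big(a_i(p,g);\lambda\big)-\frac{(\delta+\kappa)\sigma^2}{2\lambda}\Big\}>c\quad\text{for all }p\in K.\tag{8}$$

For an independent standard Gaussian $g$, these conditions concern averages of i.i.d. variables with finite fourth moments, and they hold with room to spare when each average is replaced by its mean. Such an average deviates from its mean by a fixed amount with probability $O(n^{-2})$. The $i$th summand in (8) is $C(1+\xi_i^2+g_i^2)$-Lipschitz on $K$, so it suffices to control the average of these constants and a fixed finite net of $K$. Hence $\Pr(g\notin T)=O(n^{-2})$. By Markov's inequality, $T$ has Gaussian measure at least $1/2$ with probability $1-O(n^{-2})$. Condition on such a value of $(\xi_i,y_i)_{i\le n}$.

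Let $E$ be the range of $Z$. By rotational invariance, $E^\perp$ has the law of the range of a standard Gaussian $n\times(n-d+1)$ matrix. Apply Lemma 1 to both matrices with $t=n^{1/4}$. For large $n$, with probability at least $1-2e^{-\sqrt n/2}$, both of the following hold.

- **(R1)** For every unit vector $w$, there is $g\in T$ with $\|Zw-g\|^2<(\delta+\kappa)n$.
- **(R2)** Every nonzero vector of $E^\perp$ has a positive multiple $v$ with $\|v-g\|^2<(1-\delta+\kappa)n$ for some $g\in T$.

The rest of the proof is deterministic.

**Step 2: Some classifier has loss at most $c$.** For $g\in T$, put

$$r(g)=g+\frac{u(g)-a(p^*,g)}{\sigma^*},\qquad\text{so that}\qquad u(g)=a(p^*,r(g)).$$

We claim that the convex hull of $r(T)$ meets $E$. If not, a hyperplane weakly separates these two convex sets. Since $E$ is a subspace, this gives a nonzero $v\in E^\perp$ with $\langle v,r(g)\rangle\le0$ for all $g\in T$. Rescale $v$ and choose $g$ as in (R2), and write $r=r(g)$. By (7),

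$$
\begin{aligned}
2\langle v,r\rangle&=\|g\|^2-\|v-g\|^2-\|r-g\|^2+\|v+r-g\|^2\\
&>\big[(1-\kappa)-(1-\delta+\kappa)-(\delta-2\kappa)\big]n=0,
\end{aligned}
$$

which is a contradiction.

So $Zw_0=\sum_jt_j\,r(g_j)$ for some $w_0$ and some convex combination with all $g_j\in T$. The classifier $\theta=(\gamma^*,\sigma^*w_0)$, $b=b^*$ has margin vector $a(p^*,Zw_0)=\sum_jt_j\,u(g_j)$. By convexity and (7), its loss is at most $c$.

**Step 3: Every classifier with loss at most $c$ is close to $p^*$.** Let such a classifier have margin vector $u$, and put $p=(\gamma,b,\sigma)$ with $\sigma=\|w\|$. Since $u-a(p,g)=Zw-\sigma g$, (R1) provides $g\in T$ such that

$$L(u)\le c,\qquad\|u-a(p,g)\|\le\sigma\sqrt{(\delta+\kappa)n}.\tag{9}$$

(If $w=0$, any $g\in T$ will do.) Fix this $g$. Because $a(p,g)$ is linear in $p$, the pairs $(p,u)\in\mathbb R^3\times\mathbb R^n$ satisfying (9) form a convex set. By (7), this set also contains $(p^*,u(g))$.

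If $\|p-p^*\|\ge\varepsilon$, the segment between the two pairs contains a pair $(\tilde p,\tilde u)$ with $\tilde p\in K$. Using $\tilde u_i$ as a competitor in the infimum (1), we get for every $\lambda>0$

$$\frac1n\sum_im_{y_i}\big(a_i(\tilde p,g);\lambda\big)\le L(\tilde u)+\frac{\|\tilde u-a(\tilde p,g)\|^2}{2\lambda n}\le c+\frac{(\delta+\kappa)\tilde\sigma^2}{2\lambda}.$$

This contradicts (8). Hence $\|p-p^*\|<\varepsilon$, and also $|\alpha-\alpha^*|<\varepsilon$ because $\alpha=\|(\gamma,\sigma)\|$.

By Step 2, every minimizer has loss at most $c$, so Step 3 applies to it. The two steps also show that the set of classifiers with loss at most $c$ is nonempty and bounded, so lower semicontinuity gives a minimizer. Almost sure convergence follows from the Borel–Cantelli lemma.

**Losses that are not lower semicontinuous.** Such an $\ell$ has the same envelope as its closure, and the two agree on the relative interior of their domain. Apply A.2 to the closure, and replace $U$ by $(1-\eta)U+\eta z_0$, where $z_0$ lies in that relative interior and $\eta>0$ is small. The new $U$ takes values in the relative interior, and by convexity it satisfies Lemma 2(b) for $\ell$ itself. Steps 1–3 then apply unchanged. ∎

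### A.4 Proof of Corollary 1

For square loss, $D_y(x;\lambda)=c_y(x-1)$ with $c_+=\lambda/(1+\lambda)$ and $c_-=\lambda/(\rho+\lambda)$. The third equation in (5) reads $\pi_+c_++\pi_-c_-=\delta$. Its left side increases strictly from $0$ to $1$, so it determines $\lambda$.

Put $q=(\pi_+c_+-\pi_-c_-)/\delta\in(-1,1)$. The second and fourth equations become $\gamma+s(s\gamma-1+qb)=0$ and $q(s\gamma-1)+b=0$. Their unique solution is

$$\gamma=\frac{s(1-q^2)}{1+s^2(1-q^2)},\qquad b=\frac{q}{1+s^2(1-q^2)}.$$

The first equation is

$$\Big(\delta-\sum_y\pi_yc_y^2\Big)\alpha^2=\delta\gamma^2+\sum_y\pi_yc_y^2\,(s\gamma+yb-1)^2.$$

It determines a unique $\alpha>0$, because $0<c_y<1$ and $\gamma>0$.

Finally, $b=0$ exactly when $q=0$, that is, when $c_\pm=\delta/(2\pi_\pm)$. This is possible exactly when $\delta<2\pi_+$, and it corresponds to

$$\lambda=\frac{\delta}{2\pi_+-\delta},\qquad\rho=\frac{c_-^{-1}-1}{c_+^{-1}-1}=\tilde\rho.$$

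In this case $\sum_y\pi_yc_y^2=\delta\Delta$, which gives the stated values of $\gamma^*$ and $\alpha^*$. By Theorem 1, both class errors converge to $Q(s\gamma^*/\alpha^*)$. ∎
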